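# Global Convergence of Low-Rank Neural Networks: A Short Mean-Field Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiad, Yang and Zhang state that every convergent mean-field trajectory of a low-rank random feature network tends to a global minimizer, at any depth $L\ge2$. We show that this statement is false for every $L\ge3$ and every rank, so it cannot be proved at full strength. We give a short proof of a corrected statement: at any depth, the limit predicts optimally at almost every input where the backpropagated signal persists. The proof rests on one differential inequality for the first layer. It recovers the original conclusion for $L=2$, and for deeper networks under a non-vanishing condition on which the original argument relies. We also obtain global optimality from conditions on the architecture, data and initial loss, both for Leaky ReLU and for analytic activations.

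**Keywords** mean-field limit, low-rank networks, frozen features, global optimality, counterexample

## 1 Introduction

A low-rank random feature network alternates wide layers of frozen neurons with bottlenecks of $r$ channels. Only the coefficients that combine neurons into channels are trained. The parameter count falls sharply, but training remains non-convex.

The main theorem of Aiad, Yang and Zhang [1, Theorem 2.2] asserts that the bottlenecks cost nothing at infinite width: if training converges, its limit is globally optimal. We ask: *what is the shortest argument for this conclusion, and what does that argument need?*

**Theorem 1.1 (informal).** *At any depth, a convergent mean-field trajectory is optimal in the limit at almost every input whose backpropagated signal persists. For $L=2$ this includes all inputs. For $L\ge3$ the signal can vanish, and training from an i.i.d. Gaussian initialization can converge to a non-minimizer.*

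The contributions are the following.

- **A short proof** (Theorem 2.1). A persistent error would drive one linear statistic of the first-layer weights to infinity. The argument needs no stationarity of the limit, no sub-Gaussian estimates, no lower bound on activation derivatives, and no evolution equation beyond the first layer.
- **Global convergence** (Corollary 2.2). The conclusion of [1] holds for $L=2$, and at every depth under any of three additional hypotheses.
- **Counterexamples** (Theorem 3.1 and Proposition 3.2). For $L\ge3$ our positive results fall short of the statement in [1]. Two explicit trajectories show that some additional hypothesis is unavoidable.

Section 2 states the positive results and Section 3 the counterexamples. Appendix A compares our hypotheses with those of [1]. Appendix B.1 contains the whole proof of Theorem 2.1, and the remaining proofs follow it.

### 1.1 Related work

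**Mean-Field Global Convergence.** Chizat and Bach [2] exclude non-optimal limits of shallow networks by showing that some neurons would escape to infinity. Petit, Poon and Peyré [10] extend this method. Our contradiction is a linear version of their idea. Testing the residual against a dense family of first-layer features is an idea found in Sirignano and Spiliopoulos [13] and in Nguyen and Pham [8, 11]. The argument in [1], the only earlier one we know for this theorem, adapts [8]. Degeneracy of deep full-rank networks under i.i.d. initialization is also established in [8].

**Bottlenecks and Non-Vanishing Signals.** The architecture is that of Zhang, Zhao, Zhong and Zhou [14]. Das et al. [3] derive mean-field dynamics for bottleneck autoencoders, where a similar averaged signal appears. At finite width, Gori and Tesi [4] and Nguyen and Hein [9] keep the signal from vanishing by assuming that the upper weight matrices have full rank. Nguyen and Hein also use zero sets of analytic functions, in parameter space. We use them in input space. The Euler identity that we apply to Leaky ReLU is standard.

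## 2 Main Results and Proof Ideas

### 2.1 Architecture and Mean-Field Forward Equations

A network of depth $L$ has $m=L-1$ trainable layers. Put $r_0=d$, $r_m=1$, and $r_\ell=r$ for $0<\ell<m$. A neuron of layer $\ell$ has a random label $C_\ell$. The label determines a frozen pair $(a_\ell,b_\ell)\in\mathbb R^{r_{\ell-1}}\times\mathbb R$ and a trainable weight $w_\ell\in\mathbb R^{r_\ell}$. For $W=(w_1,\dots,w_m)$, set

$$
h_0=x,\qquad H_\ell=a_\ell\cdot h_{\ell-1}+b_\ell,\qquad h_\ell=\mathbb E_{C_\ell}[w_\ell\,\varphi_\ell(H_\ell)],\qquad \hat y=h_m. \tag{1}
$$

In [1], $(a_1,b_1)$ is the feature $L^0$, and $a_\ell$ for $\ell\ge2$ is a row of the mixing matrix. The biases may be zero. We measure weights by

$$
\|w_\ell\|=\mathbb E_{C_\ell}\big[(1+|a_\ell|+|b_\ell|)\,|w_\ell|\big],\qquad \|W\|=\sum_\ell\|w_\ell\|.
$$

The population loss and the conditional residual are

$$
\mathscr L(W)=\mathbb E\,\mathcal L(Y,\hat y(X;W)),\qquad e(x,z)=\mathbb E[\partial_2\mathcal L(Y,z)\mid X=x].
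$$

### 2.2 Mean-Field Backward Equations

The backpropagated signals $B_\ell(x;W)\in\mathbb R^{r_\ell}$ are

$$
B_m=1,\qquad B_{\ell-1}=\mathbb E_{C_\ell}\big[(w_\ell\cdot B_\ell)\,\varphi_\ell'(H_\ell)\,a_\ell\big]. \tag{2}
$$

Training is the gradient flow

$$
\partial_tw_\ell=-\xi_\ell(t)\,\Delta_\ell,\qquad \Delta_\ell=\mathbb E_X\big[e(X,\hat y)\,\varphi_\ell(H_\ell)\,B_\ell\big]. \tag{3}
$$

The rates $\xi_\ell\ge0$ are locally integrable, and $\int_0^\infty\xi_1=\infty$. A solution is a jointly measurable path, locally bounded in $\|\cdot\|$, that satisfies the integrated form of (3) for almost every neuron.

### 2.3 Assumptions

1. *Regularity.* The input satisfies $|X|\le K$, and all $a_\ell,b_\ell$ have finite second moments. Each $\varphi_\ell$ is $K$-Lipschitz. The function $\varphi_\ell'$ is Borel, bounded by $K$, and equal to the derivative wherever that exists.
2. *Loss.* The loss $\mathcal L\ge0$ is $C^1$ in its second argument, and $\mathbb E\mathcal L(Y,0)<\infty$. The derivative $\partial_2\mathcal L(y,z)$ is bounded for bounded $z$, uniformly over the labels $y$. For almost every $x$, each zero of $e(x,\cdot)$ minimizes $\mathbb E[\mathcal L(Y,\cdot)\mid X=x]$.
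3. *Diversity.* The functions $\Phi_u(x)=\mathbb E_{C_1}[u(C_1)\,\varphi_1(a_1\cdot x+b_1)]$, with $u$ bounded, are dense in $L^2(\mathcal P_X)$.
4. *Convergence.* $W(t)$ is a solution of (3), and $\|W(t)-\bar W\|\to0$.

Assumption 2 covers the loss condition of [1], as well as convex losses with noisy labels. Lemma D.1 derives Assumption 3 from full support of the features. Bars denote values at $\bar W$, and $\bar y=\hat y(\cdot\,;\bar W)$.

The claim in [1] is that $\bar W$ is a global minimizer if, in addition, the initialization is i.i.d. and sub-Gaussian, the upper activations have derivatives bounded away from zero, and

$$
\mathscr L(W(0))<\mathbb E\,\mathcal L(Y,0). \tag{ND}
$$

### 2.4 Global convergence

Call an input $x$ **active** if some vector $v$ satisfies

$$
\liminf_{t\to\infty}\ v\cdot B_1(x;W(t))>0.
$$

When the signal converges, this says that its limit is nonzero. The definition also applies at kinks of the activation, where the signal need not converge.

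**Theorem 2.1 (Optimality at active inputs).** *Under Assumptions 1–4, at any depth and rank, $\mathscr L(W(t))\to\mathscr L(\bar W)$, and $e(x,\bar y(x))=0$ for almost every active $x$. If almost every input is active, then $\bar y$ minimizes the population loss among all measurable predictors.*

**Proof idea.** Suppose that the residual times the signal keeps a direction $v$ on a set $A$ of positive mass. Choose $u$ with $\Phi_u$ close to $\mathbf 1_A$. Then $\mathbb E[u\,v\cdot w_1]$ decreases without bound, which convergence forbids. The complete proof is in Appendix B.1.

**Corollary 2.2 (Convergence to a global minimizer).** *Under Assumptions 1–4, $\bar W$ is a global minimizer in each of the following cases.*

**(a)** *$L=2$.*

**(b)** *For almost every $x$, we have $\bar B_1(x)\neq0$, and each $\varphi_\ell'$ with $\ell\ge2$ is continuous at $\bar H_\ell(x)$ for almost every neuron.*

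**(c)** *For $\ell\ge2$, $b_\ell=0$ and $\varphi_\ell(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. The support $S$ of $\mathcal P_X$ is connected, $e$ is continuous on $S\times\mathbb R$, and $e(\cdot,0)$ has no zero on $S$. Condition (ND) holds.*

**(d)** *Each $\varphi_\ell$ extends holomorphically, with bounded derivative, to a strip around $\mathbb R$. All $a_\ell$ are bounded, $\mathcal P_X$ has a Lebesgue density, and $\mathscr L(W(0))<\inf_{c\in\mathbb R}\mathbb E\,\mathcal L(Y,c)$.*

The non-vanishing condition in (b) is what the argument of [1] needs and does not establish. Cases (c) and (d) assume nothing about the limit except its existence. Case (c) includes squared or Huber loss with a continuous target that has no zero on $S$. Case (d) includes sigmoid and tanh. The proofs are in Appendix B.2.

## 3 Counterexamples

Fix any $L\ge3$ and $r\ge1$. Both examples use the following setting.

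- The input is scalar and all rates equal $1$.
- The loss is Huber's: $\frac12(z-y)^2$ if $|z-y|\le3$, and $3|z-y|-\frac92$ otherwise.
- For $\ell\ge2$, $a_\ell$ is uniform on $[-1,1]^r$ and independent of $b_\ell$, and $\varphi_\ell=\varphi$ is strictly increasing.
- The initial weights are independent of the frozen variables.

Leaky ReLU here has slope $0<\alpha<1$.

### 3.1 Collapse to a constant

**Theorem 3.1 (A convergent trajectory with a non-optimal limit).** *Let $X$ be uniform on $[-1,1]$ and $Y=2+X$. Take any first layer satisfying Assumptions 1 and 3. In the upper layers, take one of:*

- *(i) Leaky ReLU, with $b_\ell$ uniform on $[-1,1]$;*
- *(ii) the sigmoid $\sigma$, with $b_\ell=0$;*
- *(iii) $\varphi(z)=z+\sigma(z)$, with $b_\ell=0$.*

*Put $\beta=\mathbb E\varphi(b_m)>0$ and fix $s_0\in(0,4)$. Initialize $w_\ell(0)\sim N(0,I_r)$ for $\ell<m$, and $w_m(0)\sim N(s_0/\beta,1)$. Then (3) has a solution for which Assumptions 1–4 and (ND) hold, but*

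$$
\mathscr L(\bar W)=\tfrac16,\qquad \inf_W\mathscr L(W)=0.
$$

**Proof idea.** Centered weights make the channels vanish, and centered mixing then makes the signal vanish. Only the top layer moves, and it learns the best constant. See Appendix C.

The nonzero top-layer mean serves only to meet (ND). The same collapse occurs for $s_0=0$. At finite width the cancellation is inexact, so the example does not contradict the experiments in [1].

### 3.2 Failure at arbitrarily small initial loss

Requiring the initial network to beat every constant does not repair the claim either.

**Proposition 3.2 (A non-optimal stationary initialization).** *Let $X$ be uniform on $\{0,1\}$ and $\varphi_1=\tanh$. Let $(a_1,b_1)$ be uniform on $[0,1]\times[-1,1]$, or have law $N((1,0),I_2)$. In the upper layers, let $b_\ell=0$, and let $\varphi$ be Leaky ReLU or $2z+\log\cosh z$. Draw all initial weight entries independently from $N(1,1)$.*

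*There is $y_1>0$ such that, with label $y_1$ at $x=1$ and label $-\varepsilon$ at $x=0$, where $0<\varepsilon\le1$, the point $W(0)$ is stationary and*

$$
\mathscr L(W(0))=\varepsilon^2/4,\qquad \inf_W\mathscr L(W)=0.
$$

*For small $\varepsilon$, its loss is below that of the best constant. For Leaky ReLU, it is a local minimizer.*

**Remark 3.1 (The gap in the original argument).** Appendix E.2 of [1] reaches the identity $e(x,\bar y(x))\,\bar B_1(x)=0$ and then makes two inferences. It concludes that $\bar B_1\ne0$ on a set of positive measure because the integrand in (2) is nonzero. Theorem 3.1 shows that the integral can cancel everywhere. It then passes from that set to almost every input, which fails in Proposition 3.2. In the full-rank model of [11], each second-layer neuron has its own incoming weights. The corresponding identity therefore holds before averaging over these neurons, and no cancellation arises.

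**Remark 3.2 (On the added hypotheses).** Theorem 3.1 shows that case (c) cannot allow biases, and that (ND) cannot replace the initial-loss condition in (d). Proposition 3.2 shows that neither connectedness in (c) nor the density in (d) can simply be dropped.

## 4 Conclusion

Frozen features with dense span remove every error that the first layer continues to see, and one differential inequality proves this at any depth. A bottleneck can hide an error from that layer. For $L\ge3$, global optimality therefore requires a further hypothesis, such as those in Corollary 2.2.

## A Correspondence with Aiad, Yang and Zhang

Some hypotheses of [1] need interpretation. We record our readings here. Labels such as C.3 in this appendix refer to [1].

**Dynamics.** For $L=3$ and $b_2=0$, (3) is the system in Appendix D.3 of [1], and $B_1$ has coordinates $B_k^{(2)}$. At greater depth we use the gradient flow that the displayed equations of [1] are said to represent. As in those equations, trainable offsets are omitted. The condition $\int\xi_1=\infty$ is not stated there, but without it training could simply stop, even for $L=2$.

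**Features.** Assumption C.3 bounds the first-layer features, while Section 2.6 and Theorem C.1 give them full support. Imposing both would make the theorem vacuous. We retain the dense span asserted in Assumption C.4. Theorem 2.1 and both counterexamples cover bounded features as well as features of full support.

**Loss.** We take as a hypothesis the conditional statement in Assumption C.3, that zero conditional residual implies zero conditional loss. Under that hypothesis, the minimum in Corollary 2.2 is zero.

**Convergence.** The couplings in Assumption C.6 are not tied to the frozen features. Rearranging the limit weights among neurons preserves that assumption but can change the limit network. We follow the theorem's own wording, that $W(t)$ converges, and use a norm dominated by the $L^2$ norm of [1]. The residual identity in Theorem 2.1 needs only bounded $\|W(t)\|$ and almost everywhere convergence of the outputs.

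**The counterexamples do not depend on these readings of loss and convergence.** Their labels are deterministic, and the Huber derivative is bounded, Lipschitz, and zero only at zero loss. Their weights converge uniformly over neurons, so Assumption C.6 holds with the diagonal coupling. They have bounded mixing, Gaussian initial weights and almost surely nonzero limit weights, and they satisfy (ND), for small $\varepsilon$ in Proposition 3.2. Finally, $\inf\varphi'>0$ for every choice except the sigmoid, which [1] explicitly admits.

## B Proofs of Convergence

### B.1 Proof of Theorem 2.1

**Step 1: The outputs converge.** Work on $|x|\le K$. By induction, each $\bar h_\ell$ is bounded, so $|\varphi_\ell(\bar H_\ell)|\le C(1+|a_\ell|+|b_\ell|)$ for some constant $C$. Equations (1) and (2) give

$$
|h_\ell(t)-\bar h_\ell|\le C\|w_\ell(t)-\bar w_\ell\|+K\|w_\ell(t)\|\,|h_{\ell-1}(t)-\bar h_{\ell-1}|,
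\qquad |B_{\ell-1}|\le K\|w_\ell\|\,|B_\ell|.
$$

Hence $h_\ell(t)\to\bar h_\ell$ uniformly, and the signals are bounded. By Assumption 2, $\mathscr L(W(t))\to\mathscr L(\bar W)$ and $e(x,\hat y(x;W(t)))\to e(x,\bar y(x))$. Moreover,

$$
G_t(x)=e\big(x,\hat y(x;W(t))\big)\,B_1(x;W(t))
$$

satisfies $|G_t|\le M$ for some constant $M>0$.

**Step 2: $G_t$ cannot keep a direction.** For a unit vector $v$, let

$$
A_v=\{x:\ \liminf_{t\to\infty}v\cdot G_t(x)>0\}.
$$

Since $G$ is jointly Borel, this set is measurable for the completion of $\mathcal P_X$. Suppose that it has positive mass. By Fatou's lemma, there is $\delta>0$ such that $\mathbb E_X[\mathbf 1_{A_v}\,v\cdot G_t]\ge2\delta$ for all large $t$. By Assumption 3, choose a bounded $u$ with $\|\Phi_u-\mathbf 1_{A_v}\|_{L^2}\le\delta/M$. Equation (3) for $\ell=1$ and Fubini's theorem give, for almost every large $t$,

$$
\frac{d}{dt}\,\mathbb E_{C_1}[u\;v\cdot w_1(t)]=-\xi_1(t)\,\mathbb E_X[\Phi_u\;v\cdot G_t]\le-\delta\,\xi_1(t).
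$$

Thus $\mathbb E_{C_1}[u\,v\cdot w_1(t)]\to-\infty$, although $\|w_1(t)\|$ is bounded. So every $A_v$ is null.

**Step 3: Optimality.** If $x$ is active and $e(x,\bar y(x))\ne0$, then $x\in A_v$ for some unit vector $v$. Since $|G_t|\le M$, we may take $v$ from a fixed countable dense subset of the sphere. Such inputs therefore form a null set.

If almost every input is active, Assumption 2 shows that $\bar y(x)$ minimizes the conditional loss almost everywhere. Integrating over $x$ completes the proof. ∎

### B.2 Proof of Corollary 2.2

**Case (a).** Here $B_1=1$, so every input is active.

**Case (b).** Fix $x$ as in the hypothesis. By (2),

$$
|B_{\ell-1}(t)-\bar B_{\ell-1}|\le K\,\mathbb E\big[|a_\ell|\,|w_\ell(t)\cdot B_\ell(t)-\bar w_\ell\cdot\bar B_\ell|\big]
+\mathbb E\big[|a_\ell|\,|\bar w_\ell\cdot\bar B_\ell|\,|\varphi_\ell'(H_\ell(t))-\varphi_\ell'(\bar H_\ell)|\big].
$$

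Downward induction and dominated convergence give $B_1(t)\to\bar B_1\neq0$. So $x$ is active.

The other two cases compare the limit with the initialization, using the usual energy identity.

**Lemma B.1 (Descent).** *Under Assumptions 1 and 2, the loss is non-increasing along every solution.*

*Proof.* We use the following chain rule [12]. If $\varphi:\mathbb R\to\mathbb R$ is Lipschitz and $H$ is absolutely continuous, then $(\varphi\circ H)'=\varphi'(H)H'$ almost everywhere, the product being zero where $H'=0$.

On bounded time intervals, $|\Delta_\ell|$ and $|\varphi_\ell(H_\ell)|$ are at most a constant times $1+|a_\ell|+|b_\ell|$, which is square integrable. This justifies Fubini's theorem below. By induction, each $h_\ell$ is locally absolutely continuous in $t$, and

$$
B_\ell\cdot\partial_th_\ell=\mathbb E_{C_\ell}\big[(\partial_tw_\ell\cdot B_\ell)\,\varphi_\ell(H_\ell)\big]+B_{\ell-1}\cdot\partial_th_{\ell-1}.
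$$

Sum over $\ell$, using $\partial_th_0=0$. Multiply by $e(X,\hat y)$ and average over $X$. The result is $\frac d{dt}\mathscr L=-\sum_\ell\xi_\ell\,\mathbb E|\Delta_\ell|^2\le0$. ∎

**Case (c).** Since $z\varphi_\ell'(z)=\varphi_\ell(z)$ and $b_\ell=0$, we have $B_{\ell-1}\cdot h_{\ell-1}=B_\ell\cdot h_\ell$ for $\ell\ge2$. Hence $B_1\cdot h_1=\hat y$. As $B_1$ is bounded,

$$
\bar h_1(x)\cdot B_1(x;W(t))\longrightarrow\bar y(x).
$$

Every $x$ with $\bar y(x)\ne0$ is therefore active. By Theorem 2.1, $\bar y(x)\,e(x,\bar y(x))=0$ almost everywhere, and by continuity on all of $S$.

The closed sets $\{x\in S:\bar y(x)=0\}$ and $\{x\in S:e(x,\bar y(x))=0\}$ thus cover $S$. They are disjoint because $e(\cdot,0)$ has no zero. By connectedness, one of them equals $S$. Lemma B.1 and (ND) exclude the first, and Assumption 2 then gives optimality.

**Case (d).** Let $F_\ell(z)=\mathbb E[\bar w_\ell\,\varphi_\ell(a_\ell\cdot z+b_\ell)]$. Since $a_\ell$ is bounded, the integrand is holomorphic on a fixed complex neighborhood of $\mathbb R^{r_{\ell-1}}$. It is locally dominated by a multiple of $(1+|a_\ell|+|b_\ell|)|\bar w_\ell|$. So $F_\ell$ is real analytic, and so is

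$$
\bar B_1(x)=\nabla(F_m\circ\dots\circ F_2)(F_1(x)).
$$

If $\bar B_1\equiv0$, then $\nabla\bar y=(DF_1)^\top\bar B_1\equiv0$, so $\bar y$ is constant. Lemma B.1 and the initial-loss condition exclude this. A real analytic function on $\mathbb R^d$ that is not identically zero has a Lebesgue-null zero set [7]. Hence $\bar B_1\neq0$ almost everywhere for $\mathcal P_X$, and case (b) applies. ∎

## C Proofs of the Counterexamples

In both examples, Assumptions 1 and 2 are immediate. Assumption 3 is a hypothesis of Theorem 3.1, and in Proposition 3.2 it follows from Lemma D.1.

**Lemma C.1 (The infimum is zero).** *In both examples, $\inf_W\mathscr L(W)=0$.*

*Proof.* For $\ell\ge2$, let $p_\ell$ be the first coordinate of $a_\ell$, and put $\gamma_\ell(z)=\mathbb E[p_\ell\,\varphi(p_\ell z+b_\ell)]$. This function is Lipschitz and strictly increasing, with $\gamma_\ell(0)=0$. The same holds for $\Gamma=\gamma_m\circ\dots\circ\gamma_2$.

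Write $Y=y(X)$. Choose $\lambda>0$ so that $\lambda\Gamma([-1,1])$ contains all labels, and put $f=(\lambda\Gamma)^{-1}\circ y$. With $\iota=(1,0,\dots,0)\in\mathbb R^r$, take

$$
w_1=u\,\iota,\qquad w_\ell=p_\ell\,\iota\quad(1<\ell<m),\qquad w_m=\lambda p_m.
$$

Then $\hat y=\lambda\Gamma(\Phi_u)$, so $\mathscr L(W)\le\frac12\lambda^2\operatorname{Lip}(\Gamma)^2\|\Phi_u-f\|_{L^2}^2$. Assumption 3 makes this arbitrarily small. ∎

### C.1 Proof of Theorem 3.1

Put $\kappa=\mathbb E[\varphi(b_m)^2]>0$ and $s(t)=2+(s_0-2)\exp(-\kappa t)$. Define

$$
w_\ell(t)=w_\ell(0)\quad(\ell<m),\qquad w_m(t)=w_m(0)+\frac{s(t)-s_0}{\kappa}\,\varphi(b_m).
$$

We check that this path solves (3).

For $1\le\ell<m$, the weight $w_\ell$ is centered and independent of $(a_\ell,b_\ell)$, so $h_\ell\equiv0$. Therefore $H_m=b_m$ and $\hat y\equiv s(t)$.

The vector $a_m$ is centered and independent of $(w_m(t),b_m)$, so

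$$
B_{m-1}=\mathbb E[w_m(t)\,\varphi'(b_m)]\;\mathbb E[a_m]=0.
$$

By (2), $B_\ell=0$ for every $\ell<m$, and (3) holds in these layers.

Finally, $|s(t)-Y|\le3$, so $\Delta_m=(s(t)-2)\,\varphi(b_m)$. The top-layer equation reduces to $s'=-\kappa(s-2)$, which holds.

Since $b_m$ is bounded, the weights converge uniformly over neurons. The loss is $\frac12(s(t)-2)^2+\frac16$. It starts below $\mathbb E\mathcal L(Y,0)=\frac{13}6$ and tends to $\frac16$. Lemma C.1 completes the proof. ∎

For choices (ii) and (iii), $\varphi'$ is Lipschitz. The right side of (3) is then locally Lipschitz in $\|\cdot\|$, so this solution is the only one.

### C.2 Proof of Proposition 3.2

All quantities are evaluated at $W(0)$, where every coordinate of $h_\ell$ equals $\mathbb E\varphi_\ell(H_\ell)$.

**The input $x=0$.** Since $\mathbb E\tanh(b_1)=0$ and $\varphi(0)=0$, every $h_\ell$ vanishes. Thus $\varphi(H_m)=0$ and $B_{m-1}=\varphi'(0)\,\mathbb E[w_m]\,\mathbb E[a_m]=0$, whatever value is assigned to $\varphi'(0)$. This input contributes nothing to any $\Delta_\ell$.

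**The input $x=1$.** The variable $a_1+b_1$ is symmetric about a positive number, so $\mathbb E\tanh(a_1+b_1)>0$. Both choices of $\varphi$ satisfy $\varphi(z)+\varphi(-z)>0$ for $z\ne0$. By symmetry of $a_\ell$, it follows that $\mathbb E\varphi(a_\ell\cdot h)>0$ for $h\ne0$ and $\ell\ge2$. Inductively, $y_1:=\hat y(1)>0$. With this label the residual is zero, so this input also contributes nothing.

Hence $W(0)$ is stationary, with loss $\varepsilon^2/4$, while Lemma C.1 gives $\inf\mathscr L=0$. Every constant is at distance at least $y_1/2$ from one of the labels. Its loss therefore has a positive lower bound independent of $\varepsilon$.

For Leaky ReLU, the top layer maps $h$ to $\frac{1-\alpha}2\mathbb E|a_m\cdot h|$, which is at least $c|h|$ for some $c>0$. Changing $w_m$ alters this value by at most $\|w_m-w_m(0)\|\,|h|$. All nearby networks thus have $\hat y(0)\ge0$, and so have loss at least $\varepsilon^2/4$. ∎

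## D Dense Span of the Frozen Features

The following fact is classical [5, 6]. We include the standard Fourier proof for completeness.

**Lemma D.1.** *Under Assumption 1, let $\Theta$ be the support of $(a_1,b_1)$. Assumption 3 holds in each of these cases:*

1. *The functions $\varphi_1(a\cdot x+b)$, for $(a,b)\in\Theta$, have dense span in $L^2(\mathcal P_X)$.*
2. *$\varphi_1$ is not affine and $\Theta=\mathbb R^{d+1}$.*
3. *$\varphi_1$ is not affine, is analytic as in Corollary 2.2(d), and $\Theta$ has nonempty interior.*

*Proof.* Let $g\in L^2(\mathcal P_X)$ be orthogonal to every $\Phi_u$. The continuous function $J(a,b)=\mathbb E[g(X)\varphi_1(a\cdot X+b)]$ vanishes almost surely at $(a_1,b_1)$, hence on $\Theta$. In the first case this gives $g=0$. In the other two it gives $J\equiv0$, using analyticity of $J$ in the third.

A non-affine Lipschitz function is not a polynomial. So the support of the tempered distribution $\widehat{\varphi_1}$ contains some $\omega\ne0$. Fix $a$, and let $\mu$ be the image of $g\,\mathcal P_X$ under $x\mapsto-a\cdot x$. This signed measure has compact support, and $\varphi_1*\mu=J(a,\cdot)=0$. Therefore $\hat\mu\,\widehat{\varphi_1}=0$, and the smooth function $\hat\mu$ must vanish at $\omega$.

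Thus $\mathbb E[g(X)\exp(i\omega\,a\cdot X)]=0$ for every $a$. Uniqueness of the Fourier transform gives $g=0$. ∎

## References

[1] J. Aiad, H. Yang and S. Zhang. Low-rank neural network structure is sufficient for global convergence: a mean-field perspective. Manuscript.

[2] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[3] S. Das, R. Bilas, P. Esser and S. Mukherjee. Beyond linear and overcomplete regimes: a mean-field analysis of bottleneck autoencoders. arXiv:2606.07120.

[4] M. Gori and A. Tesi. On the problem of local minima in backpropagation. *IEEE Trans. Pattern Anal. Mach. Intell.* 14, 1992.

[5] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

[6] M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

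[7] B. Mityagin. The zero set of a real analytic function. arXiv:1512.07276.

[8] P.-M. Nguyen and H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.

[9] Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. ICML, 2017.

[10] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[11] H. T. Pham and P.-M. Nguyen. Global convergence of three-layer neural networks in the mean field regime. ICLR, 2021.

[12] J. Serrin and D. E. Varberg. A general chain rule for derivatives and the change of variables formula for the Lebesgue integral. *Amer. Math. Monthly* 76, 1969.

[13] J. Sirignano and K. Spiliopoulos. Mean field analysis of deep neural networks. arXiv:1903.04440.

[14] S. Zhang, H. Zhao, Y. Zhong and H. Zhou. Structured and balanced multi-component and multi-layer neural networks. arXiv:2407.00765.
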